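\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,framed}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\Act}{\mathcal A}
\DeclareMathOperator{\supp}{supp}

\title{\bfseries A short proof of the contact catalogue\\ for optimal collision-free motion of two robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two robots with double-integrator dynamics must reach prescribed positions in a fixed time, starting and ending at rest and keeping a minimum distance from each other. Kamm, Terpin, and D'Andrea showed that the motion of least squared acceleration follows one of eight contact patterns. We give a short, self-contained proof. A sign lemma of Leighton and Nehari for linear fourth-order equations shows that the relative motion is planar and never reverses its sense of rotation. An inequality for two adjacent cubics then shows that a free flight between two interior contacts must leave from the first such contact or arrive at the last. The catalogue follows from this rule. Neither step uses global optimality, so the catalogue holds for every stationary trajectory with zero endpoint velocities, including local minimizers that wind around the obstacle. The sign lemma also shortens the proof that the global optimum is unique up to symmetry.
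\end{abstract}

{\small\noindent\textbf{Keywords.} two-robot motion planning, optimal control, state constraints, fourth-order oscillation theory

\noindent\textbf{MSC codes.} Primary 49K15; Secondary 34C10, 70Q05\par}

\section{Introduction}

Planners for robot fleets often model each vehicle as a double integrator and minimize its squared acceleration subject to pairwise separation \cite{ASD,BM}. The separation constraints are nonconvex, and the resulting problems are usually solved numerically. Exact knowledge of a single encounter is useful here: the fleet planner of \cite{KTDfleet} builds on the structure of optimal two-robot motion.

That structure is known for several objectives. Hu, Prandini, and Sastry \cite{HPS} describe the planar motions of least squared velocity, and Kirkpatrick and Liu \cite{KL} those of least total length. Kamm, Terpin, and D'Andrea \cite{KTD} settle the case of squared acceleration for robots that start and end at rest. Their main result \cite[Theorem~2.8]{KTD} sorts the optimal motions into eight families, according to how the robots attain the minimum separation. Its proof, the only one we know, has several stages. It excludes accumulating contacts by a local expansion, treats terminal contact through conserved quantities, and obtains planarity from a sequence of auxiliary obstacle problems. It then uses the position of the global minimizer to order the contacts, counts them with a three-contact inequality, and excludes a second arc by a further argument.

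We replace most of these stages by one observation. Every coordinate of a stationary relative trajectory solves the same \emph{linear} equation $y^{(4)}=y\mu$, where $\mu$ is a nonnegative measure. Leighton and Nehari \cite[Lemma~2.1]{LN} showed that for such equations, with a positive continuous coefficient, nonnegativity of $y$ and its first three derivatives propagates forward in time. Their lemma is a standard tool for vibrating beams, including beams joined by a point mass \cite{BB}. Together with the zero endpoint velocities, it gives planarity and all the sign information needed to count contacts.

\begin{framed}
\noindent\textbf{Contributions.}
For two robots with zero initial and final velocities, in any dimension $d\geq2$, we derive the eight-family catalogue from a scalar sign lemma and a single rule on free flights between contacts (Sections~\ref{sec:laws} and~\ref{sec:catalogue}). The proof needs no prior finiteness of the contact set and no choice of side. It therefore covers all stationary trajectories, and it allows contact at both endpoints. For the endpoint data of \cite{KTD}, we then recover the description of all global minimizers and the partition of the data into regimes (Section~\ref{sec:global}). We use no result of \cite{KTD} without proof. We do reuse several of its ideas, which we credit where they occur. In particular, our rule is a reworking of its three-contact inequality.
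\end{framed}

\section{Results}

The relative position of the robots must avoid an open ball. It moves along cubics while it is away from the ball, and it can touch the bounding sphere at isolated times or slide along it. We show that, once the first and last interior contact times are removed, the remaining ones form an interval. This interval is empty, a point, or an arc, which leaves room for only eight patterns.

\subsection{Problem formulation}

The total cost of the two robots splits into a term for their barycenter, which is unconstrained, and a term for their relative position $r$. Rescale the horizon and the required separation to one. Given $d\geq2$ and $r_0,r_T\in\R^d$ with $\norm{r_0},\norm{r_T}\geq1$, the relative problem is
\begin{equation}\label{eq:problem}
 \min_{r\in H^2((0,1);\R^d)}\ \frac12\int_0^1\norm{\ddot r}^2\dd t
 \quad\text{s.t.}\quad
 r(0)=r_0,\ \ r(1)=r_T,\ \ \dot r(0)=\dot r(1)=0,\ \ \norm{r(t)}\geq1 .
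\end{equation}
Local minimality refers to the $H^2$ topology, and $\mathcal M^*$ is the set of global minimizers. Recall that $H^2$ embeds compactly in $C^1([0,1])$. A function in $H^2$ is \emph{clamped} if it vanishes together with its derivative at $0$ and $1$. We write $D_t$ for the distributional derivative and $x\times x'=x_1x'_2-x_2x'_1$ for vectors in an oriented plane.

Without the separation constraint, the unique minimizer is the \emph{free cubic}
\[
 \bar r(t)=r_0+(r_T-r_0)\,t^2(3-2t),
\]
because $\int_0^1\inner{\ddot{\bar r},\ddot h}\dd t=0$ for every clamped $h$.

\subsection{Optimal trajectory characterization}

\subsubsection{Contact laws}\label{sec:laws}

For a feasible $r$, define the gap and the set of interior contact times by
\[
 b(t)\coloneqq\norm{r(t)}^2-1\geq0,\qquad
 \Act\coloneqq\{t\in(0,1):b(t)=0\}.
\]
We call $r$ \emph{stationary} if a locally finite measure $\mu$ on $(0,1)$ satisfies
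\begin{equation}\label{eq:EL}
 D_t^4r=r\,\mu,\qquad \mu\geq0,\qquad \supp\mu\subseteq\Act .
\end{equation}
This \emph{multiplier} is unique, since $r$ never vanishes.

\begin{proposition}[Stationarity]\label{prop:kkt}
Every local minimizer of~\eqref{eq:problem} is stationary.
\end{proposition}

By~\eqref{eq:EL}, a stationary $r$ is $C^2$ in $(0,1)$ and is cubic on each interval disjoint from $\supp\mu$. Its jerk $r^{(3)}$ has locally bounded variation and jumps by $\mu(\{t\})r(t)$ at time $t$. At every $t\in\Act$ we have $\dot b(t)=0$, so the velocity is tangent to the sphere.

\begin{proposition}[Planarity and rotation]\label{prop:planar}
Let $r$ be stationary. If its image lies on a line through the origin, then $\mu=0$ and $r=\bar r$. Otherwise its image spans a two-dimensional linear subspace, which can be oriented so that
\begin{equation}\label{eq:signs}
 r\times\dot r>0\qquad\text{and}\qquad r\times r^{(3)}<0\qquad\text{on }(0,1).
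\end{equation}
\end{proposition}

The function $r\times r^{(3)}$ is continuous, because the jumps of the jerk are parallel to $r$.

A \emph{bridge} is an interval $(a,c)$ that is disjoint from $\Act$ and has $a,c\in\Act$.

\begin{proposition}[Bridge rule]\label{prop:bridge}
If $(a,c)$ is a bridge of a stationary trajectory, then $a=\min\Act$ or $c=\max\Act$.
\end{proposition}

\subsubsection{The contact catalogue}\label{sec:catalogue}

We use the labels of \cite{KTD}. The \emph{contact pattern} of a stationary trajectory is F if $\mu=0$. Otherwise it is the word that lists, in order of time, a letter P for each isolated point of $\Act$ with positive mass and a letter A for each nondegenerate maximal interval of $\Act$. Isolated contacts of zero mass and contacts at times $0$ and $1$ are not recorded.

\begin{theorem}[Contact catalogue]\label{thm:catalogue}
Let $r$ be a stationary trajectory of~\eqref{eq:problem} with $\mu\neq0$. Then one of the following holds.
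\begin{enumerate}
\item[(i)] The set $\Act$ has at most three points.
\item[(ii)] The set $\Act$ consists of an interval $[a,c]$ with $0<a<c<1$, at most one earlier point, and at most one later point. The masses $\mu(\{a\})$ and $\mu(\{c\})$ are positive. On $(a,c)$, the angular speed $w=r\times\dot r>0$ satisfies, for some constant $\Gamma$,
\begin{equation}\label{eq:arc}
 \ddot w=2w^3-\Gamma,\qquad \mu=\Lambda\dd t,\qquad
 \Lambda=w^4-3\dot w^2-4w\ddot w\geq0 .
\end{equation}
\end{enumerate}
In both cases $\mu$ is finite and compactly supported in $(0,1)$. Consequently, the contact pattern of every stationary trajectory, and hence of every local or global minimizer, is one of
\[
 \mathrm F,\quad \mathrm P,\quad \mathrm{PP},\quad \mathrm{PPP},\quad
 \mathrm A,\quad \mathrm{PA},\quad \mathrm{AP},\quad \mathrm{PAP}.
\]
\end{theorem}

This contains \cite[Theorem~2.8]{KTD}, which concerns one selected global minimizer. The next section identifies that minimizer. It plays no role in the proof of the catalogue.

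\subsubsection{Global minimizers and regime regions}\label{sec:global}

We now adopt the endpoint conventions of \cite{KTD}. Assume $\norm{r_0}>1$, and fix an orthonormal basis of a plane, the \emph{chosen plane}, in which $r_0=(d_0,0)$ and $r_T=(r_{T,1},r_{T,2})$ with $d_0>1$ and $r_{T,2}\geq0$. Let $\mathcal D$ be the set of all such data $(d_0,r_{T,1},r_{T,2})$. A datum is \emph{blocked} if $\bar r$ is infeasible. It is \emph{symmetric} if $r_{T,2}=0$ and \emph{off-axis} otherwise. Put
\[
 e\coloneqq\frac{(r_{T,2},\,d_0-r_{T,1})}{\norm{r_T-r_0}}\quad\text{(off-axis)},\qquad
 e\coloneqq(0,1)\quad\text{(symmetric)},\qquad
 \delta\coloneqq\inner{e,r_0}=\inner{e,r_T}.
\]
Thus $\delta>0$ for off-axis data and $\delta=0$ for symmetric data. A trajectory in the chosen plane is \emph{upper} if $\inner{e,r}>0$ on $(0,1)$. We call it \emph{certified} if it is stationary and $\inner{e,r}>0$ on $\supp\mu$.

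\begin{theorem}[Side selection]\label{thm:selection}
Every datum in $\mathcal D$ has exactly one certified trajectory $r_*$. It is a global minimizer and satisfies $\inner{e,r_*}\geq\delta$. For off-axis or unblocked data, $\mathcal M^*=\{r_*\}$. For blocked symmetric data, $r_*$ is the only upper minimizer, and $\mathcal M^*$ consists of its images under the orthogonal maps of $\R^d$ that fix $r_0$ and $r_T$.
\end{theorem}

So $r_*$ is the \emph{selected minimizer} of \cite{KTD}.

\paragraph{Regime regions.}
Let $\sigma$ be one of the eight labels. A \emph{construction} of type $\sigma$ is a planar $C^2$ curve on $[0,1]$ with zero endpoint velocities, assembled as follows. It starts and ends with a cubic piece. Each letter P is a junction between two cubic pieces, and a letter A is an arc of the unit circle between two cubic pieces, traversed with $\ddot w=2w^3-\Gamma$. Every junction $t_i$, including the two ends of the arc, lies on the unit circle, and the jerk jumps there by $m_ir(t_i)$. The multiplier of the construction is $\sum_i m_i\delta_{t_i}$, plus $\Lambda\dd t$ on the arc, with $\Lambda$ as in~\eqref{eq:arc}.

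As in \cite[Section~2.2.3]{KTD}, a construction is \emph{admissible} if its endpoints form a datum in $\mathcal D$, all $m_i$ are positive, its cubic pieces avoid the open unit disk, $w>0$ and $\Lambda\geq0$ on its arc, and $\inner{e,r}>0$ on the support of its multiplier. Let $\mathcal R_\sigma$ be the set of data of admissible constructions of type $\sigma$.

\begin{corollary}[Regime partition]\label{cor:partition}
The sets $\mathcal R_\sigma$ are pairwise disjoint and their union is $\mathcal D$. The admissible constructions of type $\sigma$ are exactly the selected minimizers with contact pattern $\sigma$.
\end{corollary}

Here the constructions are specified by their junction conditions. Explicit formulas that solve these conditions, and a certified numerical procedure, are given in \cite[Sections~A.2.7 and~2.2.4]{KTD}. We neither use nor rederive them.

\section{Discussion}

The catalogue is a consequence of stationarity and of starting and ending at rest. The endpoint conditions force the two signs in~\eqref{eq:signs}, and these signs prevent any bridge from having further contacts on both sides. Since this rule applies to an arbitrary closed contact set, it excludes accumulation, a fourth isolated contact, and a second arc at the same time. Global optimality enters only afterwards, to choose among the stationary trajectories.

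This matters for local methods, which may converge to a trajectory that passes on the far side of the disk or winds around it. If that trajectory is stationary, it still has one of the eight patterns. Our results do not cover nonzero endpoint velocities, for which the sign lemma fails in general, or additional bounds on velocity and acceleration, which change~\eqref{eq:EL}.

\appendix
\section{Proofs}

\noindent\textbf{Proof roadmap.}
\textbf{(i) Signs.} Lemma~\ref{lem:sign}, applied to linear functions of $r$, gives planarity and~\eqref{eq:signs}.
\textbf{(ii) Bridges.} These signs and a computation with two cubics give the bridge rule.
\textbf{(iii) Catalogue.} The rule determines the shape of $\Act$, and the equation on an arc keeps the arc away from the endpoints.
\textbf{(iv) Selection.} A cost identity certifies one trajectory, and Lemma~\ref{lem:sign} shows that every minimizer is a linear image of it.

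\subsection{Two scalar lemmas}

The first lemma adapts the propagation argument of Leighton and Nehari \cite{LN} to a measure coefficient.

\begin{lemma}[Sign lemma]\label{lem:sign}
Let $\mu\geq0$ be locally finite on $(0,1)$. Let $y\in C^1([0,1])$, $y\not\equiv0$, satisfy $D_t^4y=y\,\mu$ in $(0,1)$ and $\dot y(0)=\dot y(1)=0$. If $y(s)=0$ with $0<s<1$, then
\[
 \dot y(s)\,y^{(3)}(s)<0 .
\]
\end{lemma}

\begin{proof}
Since $y(s)=0$, the function $y^{(3)}$ has no jump at $s$. Suppose that $\dot y(s)y^{(3)}(s)\geq0$. After replacing $y$ by $-y$ if necessary, both factors are nonnegative. The substitution $y(t)\mapsto-y(1-t)$, $s\mapsto1-s$, with $\mu$ reflected, preserves the odd derivatives at the zero and changes the sign of the second. We may therefore assume $\ddot y(s)\geq0$ as well. The cubic Taylor polynomial $P$ of $y$ at $s$ then has nonnegative coefficients in powers of $t-s$, and $P(s)=0$.

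On $[s,1)$, Taylor's formula reads $y=P+Ky$, where
\[
 (Kf)(t)\coloneqq\frac16\int_{(s,t)}(t-u)^3f(u)\dd\mu(u).
\]
The $n$th iterate integrates over strictly ordered $n$-tuples, so
$|K^nf(t)|\leq\max_{[s,t]}|f|\cdot\mu((s,t))^n/n!$. Hence $y=\sum_{n\geq0}K^nP\geq0$ on $[s,1)$. Differentiating $y=P+Ky$ now gives $\dot y\geq\dot P$ there. In particular $0=\dot y(1)\geq\dot P(1)$, which forces $P=0$. The series then shows that $y=0$ on $[s,1)$, and the same series in reversed time shows that $y=0$ on $(0,s]$. This is a contradiction.
\end{proof}

The second lemma is the classical positivity property of the clamped beam; see \cite{GGS} for background.

\begin{lemma}[Positivity]\label{lem:positive}
If a scalar function $u$ is clamped and $D_t^4u\geq0$ in $(0,1)$, then either $u\equiv0$ or $u>0$ on $(0,1)$.
\end{lemma}

\begin{proof}
Suppose $u(s)\leq0$ for some $s\in(0,1)$. Choose $\kappa\geq0$ so that the clamped function $v=u+\kappa t^2(1-t)^2$ vanishes at $s$. Then $\ddot v$ is convex, and by Rolle's theorem it has three distinct zeros in $(0,1)$. A convex function with three zeros is nonnegative. Since $\int_0^1\ddot v\dd t=0$, we get $v\equiv0$. Finally, $0=D_t^4u+24\kappa$ gives $\kappa=0$, so $u\equiv0$.
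\end{proof}

\subsection{Proof of Proposition~\ref{prop:kkt}}

This is the usual multiplier argument, as in \cite[Lemma~A.1]{KTD}. For $\eta\in H^2$ with compact support in $(0,1)$, put $L[\eta]=\int_0^1\inner{\ddot r,\ddot\eta}\dd t$. If $\inner{r,\eta}\geq0$, then $r+\varepsilon\eta$ is feasible for all $\varepsilon\geq0$, so $L[\eta]\geq0$. Applying this to $\pm\eta$ shows that $L[\eta]=0$ when $\inner{r,\eta}=0$. Thus $L[\eta]$ depends only on $\phi=\inner{r,\eta}$ and is a positive linear functional of $\phi$. Every compactly supported scalar $\phi\in H^2$ occurs, with $\eta=\phi r/\norm r^2$. The Riesz representation theorem gives a locally finite $\mu\geq0$ with $L[\eta]=\int\inner{r,\eta}\dd\mu$, that is, $D_t^4r=r\,\mu$. If the support of $\eta$ avoids $\Act$, then $r\pm\varepsilon\eta$ are both feasible for small $\varepsilon$, so $L[\eta]=0$. Hence $\supp\mu\subseteq\Act$.\qed

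\subsection{Proof of Proposition~\ref{prop:planar}}

Suppose first that $r=\rho n$ for a fixed unit vector $n$. We may assume $\rho\geq1$, and then $\bar r=\bar\rho n$ with $\bar\rho\geq1$. The function $\rho-\bar\rho$ is clamped and has fourth derivative $\rho\mu\geq0$. By Lemma~\ref{lem:positive}, it either vanishes identically or is positive on $(0,1)$, in which case $\Act$ is empty. Either way $\mu=0$, and hence $r=\bar r$.

Now suppose that the image of $r$ does not lie on a line through the origin, and fix $s\in(0,1)$. For every $\nu\in\R^d$, the function $y=\inner{\nu,r}$ satisfies the equation and the endpoint conditions of Lemma~\ref{lem:sign}. If $\nu$ is orthogonal to $r(s)$ and $\dot r(s)$, then $y(s)=\dot y(s)=0$, so $y\equiv0$. Thus the image lies in the span of $r(s)$ and $\dot r(s)$, and this span must be a plane. In this plane, apply the lemma to $y(t)=r(s)\times r(t)$, which vanishes at $s$ but not identically. We obtain
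\[
 \bigl(r(s)\times\dot r(s)\bigr)\bigl(r(s)\times r^{(3)}(s)\bigr)<0 .
\]
Since $s$ is arbitrary and $r\times\dot r$ is continuous, one of the two orientations gives~\eqref{eq:signs}.\qed

\subsection{Proof of Proposition~\ref{prop:bridge}}

The factorization in Step~1 and the elimination of the sextic term in Step~2 follow the opening of \cite[Lemma~A.9]{KTD}. Step~3 replaces the rest of that proof.

If $r$ lies on a line through the origin, then $\norm r=\norm{\bar r}$ is constant or strictly monotone, and there are no bridges. So we may assume~\eqref{eq:signs}. Reversing both time and the orientation of the plane if necessary, we may also assume $\ddot b(a)\leq\ddot b(c)$. We prove that $c=\max\Act$.

\emph{Step 1: The first cubic.}
Shift time so that $c=0$, and rotate the plane so that $r(0)=(1,0)$. On $[a,0]$, the trajectory agrees with a cubic
\[
 p(t)=\bigl(1-kt^2+\beta t^3,\ \ vt+\alpha t^2+\tau t^3\bigr),\qquad v>0 .
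\]
Write $B(t)=\norm{p(t)}^2-1=\sum_{i=2}^6B_it^i$. We will use
\[
 B_2=v^2-2k,\qquad B_3=2(\beta+v\alpha),\qquad
 B_5=2(\alpha\tau-k\beta),\qquad B_6=\beta^2+\tau^2 .
\]
Since $B$ has double zeros at $a$ and $0$, we have $B(t)=t^2(t-a)^2\psi(t)$, where $\psi$ has degree at most two and $t^2$-coefficient $B_6\geq0$. Thus $\psi$ is convex. It is positive on $(a,0)$, and
\[
 2a^2\psi(a)=\ddot b(a)\leq\ddot b(0)=2a^2\psi(0).
\]
Convexity gives $\psi(0)>0$ and $\dot\psi(0)\geq0$. As $a<0$, each factor of $B$ has nonnegative coefficients. Therefore
\begin{equation}\label{eq:coeff}
 B_2>0,\qquad B_3,B_4,B_5\geq0 .
\end{equation}
In particular $\ddot b(0)>0$, so $0$ is an isolated point of $\Act$.

\emph{Step 2: The second cubic.}
Suppose that $\Act$ contains a later point. Then it contains a next one. Rescale time so that this contact occurs at $t=1$, which preserves~\eqref{eq:signs} and~\eqref{eq:coeff}. For the rest of this proof, $[0,1]$ denotes the closure of this second bridge. The jump of the jerk at $0$ gives some $m\geq0$ such that, on $[0,1]$,
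\[
 r(t)=p(t)+(mt^3,0),\qquad
 b(t)=B(t)+2mt^3(1-kt^2+\beta t^3)+m^2t^6 .
\]
Since $b(1)=\dot b(1)=0$,
\[
 0=6b(1)-\dot b(1)=4B_2+3B_3+2B_4+B_5+2m(3-k).
\]
By~\eqref{eq:coeff}, this implies
\begin{equation}\label{eq:large}
 k>3,\qquad v^2>2k>6 .
\end{equation}

Write $r(1)=(X,Y)$ and $\dot r(1)=W(-Y,X)$, where $X^2+Y^2=1$ and $W>0$. On this bridge the jerk is a constant vector $j$, and $r\times j<0$ confines $r$ to an open half-plane bounded by a line through the origin. The polar angle increases strictly from $0$, so it ends in $(0,\pi)$. Thus $Y>0$. Next, the cubic terms cancel in
\begin{equation}\label{eq:euler}
 3r(1)-\dot r(1)=(3-k,\ 2v+\alpha).
\end{equation}
The first coordinate gives $3X+WY=3-k<0$, so $X<0$.

\emph{Step 3: The point $(X,Y)$ lies inside the disk.}
First, $\alpha\geq0$. Otherwise $0\leq kB_3+B_5=2\alpha(kv+\tau)$ would give $\tau\leq-kv$, and then $Y=v+\alpha+\tau<0$.

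The inner product of~\eqref{eq:euler} with $r(1)$ is
\[
 3=X(3-k)+Y(2v+\alpha)\geq2vY .
\]
Moreover $j/6=(X,Y)-(1-k,\ v+\alpha)$, so the inequality $r(1)\times j<0$ reads
\[
 |X|\,(v+\alpha)<(k-1)\,Y .
\]
By~\eqref{eq:large}, these two inequalities give
\[
 Y^2\leq\frac9{4v^2}<\frac38,\qquad
 |X|<\frac{kY}{v}<\frac{vY}{2}\leq\frac34 .
\]
Hence $X^2+Y^2<\frac9{16}+\frac38<1$, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:catalogue}}

Since $\mu\neq0$, Proposition~\ref{prop:planar} gives~\eqref{eq:signs}.

\emph{The contact set.}
Let $I$ be the set obtained from $\Act$ by deleting its smallest and largest elements, if they exist. If a time between two points of $I$ were not in $\Act$, it would lie in a bridge with both ends in $I$, contrary to Proposition~\ref{prop:bridge}. So $I$ is an interval. If it is empty or a single point, then (i) holds. Otherwise let $a<c$ be its endpoints in $[0,1]$.

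\emph{The arc equation.}
On $(a,c)$ we have $b=0$, and the product rule gives
\begin{equation}\label{eq:b4}
 0=D_t^4b=2\mu+\bigl(6\norm{\ddot r}^2+8\inner{\dot r,r^{(3)}}\bigr)\dd t .
\end{equation}
Thus $\mu$ has a locally bounded density $\Lambda\geq0$ there. It follows in turn that $r^{(3)}$ is continuous, that $\Lambda$ is continuous, and that $r$ is $C^4$. In complex notation, write $r=\exp(i\theta)$, so that $w=\dot\theta$. Differentiation yields
\begin{equation}\label{eq:polar}
\begin{aligned}
 r^{(3)}&=\bigl(-3w\dot w+i(\ddot w-w^3)\bigr)\,r,\\
 r^{(4)}&=\bigl(w^4-3\dot w^2-4w\ddot w+i(w^{(3)}-6w^2\dot w)\bigr)\,r .
\end{aligned}
\end{equation}
Comparing with $r^{(4)}=\Lambda r$ proves~\eqref{eq:arc}. Also $r\times r^{(3)}=w^3-\Gamma$, so $\Gamma>w^3>0$ by~\eqref{eq:signs}.

\emph{The arc avoids the endpoints.}
Suppose $c=1$. As $t\uparrow1$, we have $w\to0$ and hence $\ddot w\to-\Gamma$. The inequality $3\dot w^2\leq w^4-4w\ddot w$ then gives $\dot w\to0$. By Taylor's formula $w(t)\sim-\Gamma(1-t)^2/2<0$, contradicting $w>0$. So $c<1$, and $a>0$ by time reversal. Since $\Act$ is closed in $(0,1)$, it has the form stated in (ii).

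\emph{The ends of the arc carry mass.}
Suppose $\mu(\{c\})=0$, so that $r^{(3)}$ is continuous at $c$. Let $c'$ be the next point of $\Act$, or $c'=1$ if there is none. In both cases $\dot b(c')=0$. On $[c,c']$ the trajectory is cubic, and $b$ vanishes at $c$ together with its first three derivatives. Hence
\[
 b(t)=C_4(t-c)^4+C_5(t-c)^5+C_6(t-c)^6,\qquad C_6\geq0 .
\]
By~\eqref{eq:b4}, $24C_4=6\norm{\ddot r(c)}^2+8\inner{\dot r(c),r^{(3)}(c)}=-2\Lambda(c^-)\leq0$. Feasibility therefore forces $C_4=0$ and $C_5\geq0$. Then $\dot b(c')=0$ gives $C_5=C_6=0$, although $b>0$ on $(c,c')$. So $\mu(\{c\})>0$, and $\mu(\{a\})>0$ by time reversal.

In cases (i) and (ii) the set $\Act$ is compact, so $\mu$ is finite and compactly supported. Case (i) gives the patterns P, PP, and PPP, case (ii) gives A, PA, AP, and PAP, and $\mu=0$ gives F. Proposition~\ref{prop:kkt} extends the conclusion to all minimizers.\qed

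\subsection{Proof of Theorem~\ref{thm:selection}}

Minimization within a homotopy class, the positivity test, and the cost identity~\eqref{eq:cost} come from \cite[Lemma~A.7 and Theorem~2.5]{KTD}. Proposition~\ref{prop:planar} lets us combine them directly, and Lemma~\ref{lem:sign} settles the case of equality.

\emph{A certified trajectory exists.}
For unblocked data take $\bar r$, with $\mu=0$. For blocked data, the polar angle $\Theta$ of $r_T$ lies in $(0,\pi]$. For feasible trajectories in the chosen plane, the total angle $\int_0^1(r\times\dot r)/\norm r^2\dd t$ takes values in $\Theta+2\pi\mathbb Z$ and is continuous in the $C^1$ norm. Those with total angle $\Theta$ thus form a relatively open and closed class. It is nonempty: interpolate both radius and angle with the weight $t^2(3-2t)$. A minimizing sequence in this class is bounded in $H^2$, so a subsequence converges weakly in $H^2$ and strongly in $C^1$. The limit $r$ minimizes the cost in the class. It is therefore a local minimizer of the planar problem, and so it is stationary.

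By Proposition~\ref{prop:planar}, the polar angle of $r$ increases strictly from $0$ to $\Theta$. For off-axis data, $r(t)$ is thus a positive combination of $r_0$ and $r_T$ when $0<t<1$. For symmetric data, it lies in the open upper half-plane. In both cases $r$ is upper, hence certified.

\emph{Every certified trajectory is optimal.}
Let $r$ be certified. If $\mu=0$, then $r=\bar r$, the datum is unblocked, $\inner{e,r}=\delta$, and $\mathcal M^*=\{r\}$. Assume from now on that $\mu\neq0$. By Theorem~\ref{thm:catalogue}, $\mu$ is finite with compact support in $(0,1)$. Put $z=\inner{e,r}$. The function $z-\delta$ is clamped, and its fourth derivative $z\mu$ is nonnegative and nonzero. Lemma~\ref{lem:positive} gives $z>\delta$ on $(0,1)$, so $r$ is upper.

Let $\lambda$ be the infimum of $\int_0^1\ddot\phi^2\dd t$ over clamped scalar $\phi$ with $\int\phi^2\dd\mu=1$. By compactness it is attained and positive, and a minimizer satisfies $D_t^4\phi=\lambda\phi\mu$. We bound $\lambda$ by the usual Perron--Frobenius comparison. Set $M=\max_{\supp\mu}|\phi|/z>0$. The clamped functions $\lambda M(z-\delta)\pm\phi$ have fourth derivatives $\lambda(Mz\pm\phi)\mu\geq0$. Lemma~\ref{lem:positive} gives $|\phi|\leq\lambda M(z-\delta)\leq\lambda Mz$, whence $\lambda\geq1$. Summing over coordinates,
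\[
 Q[h]\coloneqq\int_0^1\norm{\ddot h}^2\dd t-\int\norm h^2\dd\mu\geq0
 \qquad\text{for all clamped }h\colon[0,1]\to\R^d .
\]
Let $q=r+h$ be feasible. Equation~\eqref{eq:EL} gives $\int_0^1\inner{\ddot r,\ddot h}\dd t=\int\inner{r,h}\dd\mu$, by density of test functions among clamped functions. Since $\norm r=1$ on $\supp\mu$,
\begin{equation}\label{eq:cost}
 \int_0^1\norm{\ddot q}^2\dd t-\int_0^1\norm{\ddot r}^2\dd t
 =Q[h]+\int\bigl(\norm q^2-1\bigr)\dd\mu\geq0 .
\end{equation}
Thus $r\in\mathcal M^*$. As $r\neq\bar r$, the datum is blocked.

\emph{All minimizers.}
If $q\in\mathcal M^*$, both terms on the right of~\eqref{eq:cost} vanish. Hence $\norm q=1$ on $\supp\mu$. Also $h$ minimizes $Q$, so $D_t^4h=h\mu$ and therefore $D_t^4q=q\mu$. Fix $s\in\supp\mu$. By~\eqref{eq:signs}, the vectors $r(s)$ and $\dot r(s)$ form a basis of the chosen plane. Define a linear map $U$ from this plane to $\R^d$ by
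\[
 Ur(s)=q(s),\qquad U\dot r(s)=\dot q(s).
\]
Each coordinate of $q-Ur$ solves $D_t^4y=y\mu$, has zero endpoint derivatives, and has a double zero at $s$. Lemma~\ref{lem:sign} gives $q=Ur$. In particular, $U$ fixes $r_0$ and $r_T$. For off-axis data these vectors span the plane, so $q=r$.

For symmetric data, consider the symmetric bilinear form $S(x,x')=\inner{Ux,Ux'}-\inner{x,x'}$. Both $q$ and $r$ touch the unit sphere tangentially at $s$, so
$S(r(s),r(s))=S(r(s),\dot r(s))=0$. Thus $r(s)$ lies in the kernel of $S$. Moreover $S(r_0,r_0)=0$, and $r_0,r(s)$ form a basis because $z(s)>0=\inner{e,r_0}$. Hence $S=0$, and $U$ extends to an orthogonal map of $\R^d$ fixing $r_0$ and $r_T$. Conversely, every such map preserves feasibility and cost. If $Ur$ lies in the chosen plane, then $Ue=\pm e$, and only the plus sign gives an upper trajectory.

We have shown that every certified trajectory is either the only minimizer or the only upper minimizer. So each datum has exactly one.\qed

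\subsection{Proof of Corollary~\ref{cor:partition}}

An admissible construction of type $\sigma$ is feasible, and it satisfies~\eqref{eq:EL} by its junction conditions and~\eqref{eq:polar}. It is therefore certified, and by Theorem~\ref{thm:selection} it is the selected minimizer of its datum. Its pattern is $\sigma$. This is clear for F. In the other cases its cubic pieces are nonconstant by~\eqref{eq:signs}, so they meet the circle only finitely often, and $\mu$ has no mass between junctions outside the arc.

Conversely, a selected minimizer is certified, and for blocked data it turns counterclockwise in the chosen plane. By Theorem~\ref{thm:catalogue}, it is an admissible construction whose type is its pattern. Each datum has exactly one selected minimizer, with exactly one multiplier, so it belongs to exactly one $\mathcal R_\sigma$.\qed

\end{document}
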